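\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\arsinh}{arsinh}

\title[Polynomials of random lower triangular matrices]{The degree threshold for polynomials of random lower triangular matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $NX_N$ be an $N\times N$ lower triangular matrix with iid entries from a fixed law with mean $\mu\neq0$ and variance $\sigma^2>0$. Pascoe and Yadav showed that $X_N$ approximates $\mu V$, where $V$ is the Volterra operator. We determine how far this extends to polynomials of growing degree. Under a finite fourth moment, the largest relative error in operator norm between $p(X_N)$ and $p(\mu V)$, over polynomials of degree at most $d$ with $p(0)=0$, tends to zero in probability if and only if $d=o(N^{1/4})$. If a moment of order $r>4$ is finite and $N^{1/4}\ll d\le N^\gamma$ with $\gamma<1-\frac{3}{2r}$, the logarithm of this error is asymptotic in probability to $\frac32\max(1,\sigma/|\mu|)^{2/3}(d^4/N)^{1/3}$. An example shows that the exponent $1-\frac3{2r}$ cannot be increased.
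\end{abstract}
\maketitle

\section{Introduction}

A limit theorem for random matrices usually carries polynomials along with it. For example, the norm of a fixed polynomial in independent GUE matrices tends to the norm of the same polynomial in free semicircular elements \cite{HT}. One measure of the quality of a limit operator is how fast the degree may grow before its predictions fail.

Centered Gaussian triangular matrices, divided by $\sqrt N$, converge in $*$-moments to a DT-operator of Dykema and Haagerup \cite{DH}. Pascoe and Yadav \cite{PY} found a different limit when the mean is not zero. Let $\xi$ be a complex random variable with mean $\mu\ne0$ and variance $\sigma^2=\E|\xi-\mu|^2$, whose law does not depend on $N$. Take independent copies $\xi_{ij}$ and put
$$X_N=\frac1N\begin{bmatrix}\xi_{11}&0&\cdots&0\\ \xi_{21}&\xi_{22}&\cdots&0\\ \vdots&\vdots&\ddots&\vdots\\ \xi_{N1}&\xi_{N2}&\cdots&\xi_{NN}\end{bmatrix}.$$
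The \textbf{Volterra operator} on $L^2[0,1]$ is $Vf(x)=\int_0^xf$. Write $W_N:\mathbb C^N\to L^2[0,1]$ for the isometry that sends the $i$th basis vector to $e_i=\sqrt N\,\one_{((i-1)/N,i/N]}$. Assuming only finite variance, \cite{PY} proves almost sure WOT-like convergence of $W_NX_NW_N^*$ to $\mu V$, and SOT-like convergence along sufficiently sparse subsequences.

If $\E|\xi|^4<\infty$, it is also known \cite{CGLZ}, \cite[Theorem 2]{Ch} that
\begin{equation}\label{norm}
\sqrt N\,\|X_N-\E X_N\|\to\sigma\sqrt e\quad\text{in probability}.
\end{equation}
This gives convergence in norm for each fixed polynomial without constant term. We study the \textbf{relative error in degree $d$},
$$\Delta_N(d)=\sup\left\{\frac{\|W_Np(X_N)W_N^*-p(\mu V)\|}{\|p(\mu V)\|}:\ p\neq0,\ p(0)=0,\ \deg p\le d\right\}.$$
Constants are left out because $W_NW_N^*$ does not tend to the identity in norm. In both theorems $d=d_N$ is a sequence of positive integers.

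\begin{thm}[The threshold]\label{thm1}
Suppose that $\sigma>0$ and $\E|\xi|^4<\infty$.

Then $\Delta_N(d)\to0$ in probability if and only if $d=o(N^{1/4})$. Moreover, if $d=O(N^{1/4})$, then $\sqrt N\,\Delta_N(d)/d^2$ and its reciprocal are both bounded in probability.
\end{thm}

Past the threshold the error grows like a stretched exponential, whose exponent we identify.

\begin{thm}[Growth beyond the threshold]\label{thm2}
Suppose that $\sigma\geq0$ and $\E|\xi|^r<\infty$ for some $r>4$. Let $d/N^{1/4}\to\infty$ and $d\le N^\gamma$, where $\gamma<1-\frac3{2r}$.

Then
$$\frac{\log\Delta_N(d)}{(d^4/N)^{1/3}}\longrightarrow\frac32\max\Big(1,\frac{\sigma}{|\mu|}\Big)^{2/3}\quad\text{in probability}.$$
\end{thm}

For instance, take Bernoulli entries with a fixed success probability. Every $\gamma<1$ is allowed. If the success probability is at least $1/2$, the rate is that of the deterministic matrix $\E X_N$. If it is less than $1/2$, the rate is set by the noise. In Section \ref{remarks} we show that the theorem fails for every $\gamma\in(1-\frac3{2r},1)$.

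The idea behind the formula, for $\mu=1$, is as follows. A polynomial of degree $d$ with $\|p(V)\|\le1$ can be roughly as large as $e^{d^2/R}$ at distance $1/R$ from the origin. At $-1/R$ the noise makes the resolvent of $X_N$ larger than that of $V$ by about $e^{\sigma^2R^2/2N}$. At $1/R$ the error of the Riemann sum makes it larger by about $e^{R^2/2N}$. The exponent in Theorem \ref{thm2} is the minimum over $R$ of $d^2/R+\max(1,\sigma^2)R^2/2N$.

Norms of polynomials and powers of $V$ itself are studied in \cite{RW,Ev}. Exponential growth of inverses and resolvents of centered random triangular matrices is treated in \cite{VT,TE}, and the singular values of $V$ appear in a correlated Wigner model in \cite{Hi}. We know of no earlier result that compares $p(X_N)$ with $p(\mu V)$ in growing degree. Besides \eqref{norm}, the only random matrix theorem we use is a concentration inequality of Brailovskaya and van Handel \cite{BvH}.

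Section \ref{volterra} contains the deterministic estimates, including a Markov inequality for the norm $\|p(V)\|$. Section \ref{resolvent} expands the resolvent of $X_N$. Theorem \ref{thm1} is proved in Section \ref{below} and Theorem \ref{thm2} in Section \ref{above}.

\section{Polynomials of the Volterra operator}\label{volterra}

For $q\in L^1[0,1]$ let $V_qf(x)=\int_0^xq(x-y)f(y)\,dy$, so that $\|V_q\|\le\|q\|_1$. If $p(z)=\sum_{k=1}^dc_kz^k$, then
$$p(V)=V_q,\qquad q(x)=\sum_{k=1}^dc_k\frac{x^{k-1}}{(k-1)!}.$$
We call $q$ the \textbf{kernel} of $p$. Let $\cP_d$ be the set of such $p$ with $\|p(V)\|\le1$. Recall the Markov inequality $\|f'\|_\infty\le2d^2\|f\|_\infty$ for polynomials of degree at most $d$ on $[0,1]$. Taking matrix coefficients extends it to operator-valued polynomials. In this section $C$ is an absolute constant.

\begin{lemma}\label{markov}
Let $p\in\cP_d$ have kernel $q$. Then
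\begin{enumerate}
\item[(a)] $\|q\|_\infty\le16d^2$;
\item[(b)] $\big|\int_y^{y'}e^{-itx}q(x)\,dx\big|\le C\log(2+d^2(y'-y))$ for real $t$ and $0\le y<y'\le1$;
\item[(c)] $\|V_{q'}\|\le50d^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi$ be the symmetric tent function of height one on $[y,y+2h]\subset[0,1]$. Pairing $V_q(e^{itx}\one_{[0,h]})$ with $e^{itx}\one_{[y+h,y+2h]}$ gives
\begin{equation}\label{tent}
\Big|\int\chi(x)e^{-itx}q(x)\,dx\Big|\le1.
\end{equation}
For (a), take $t=0$ and an interval of length $2h=1/(4d^2)$ containing a maximum point $x_0$ of $|q|$. There $|q-q(x_0)|\le\|q\|_\infty/2$, so \eqref{tent} gives $h\|q\|_\infty/2\le1$.

For (b), put $h_k=2^{-k-1}(y'-y)$ and consider the trapezoids $\min(1,(x-y)/h_k,(y'-x)/h_k)$ on $[y,y']$. The one with $k=0$ is a tent, and consecutive ones differ by half the sum of two tents. The $k$th is at $L^1$ distance $h_k$ from $\one_{[y,y']}$. The integral in (b) is therefore at most $1+k+16d^2h_k$. Choose the least $k\ge0$ with $d^2h_k\le1$.

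For (c), let $\Phi_1(y)$ and $\Phi_2(y)$ be the convolution operators on $L^2[0,1]$ with kernels $yq(yx)$ and $(1-y)q(y+(1-y)x)$. Both are polynomials in $y$ of degree at most $d$, and
$$\Phi_1'(1)+\Phi_2'(0)=V_{q+xq'}+V_{(1-x)q'-q}=V_{q'}.$$
Let $0<y<1$. By scaling, $\Phi_1(y)$ is unitarily equivalent to the compression of $V_q$ to $L^2[0,y]$. Hence $\|\Phi_1(y)\|\le1$ and $\|\Phi_1'(1)\|\le2d^2$.

Likewise, $\Phi_2(y)$ is equivalent to the operator on $L^2[0,1-y]$ with integral kernel $q(y+x-x')\one_{x>x'}$. The block of $V_q$ from $L^2[0,1-y]$ to $L^2[y,1]$ has, after a translation, the integral kernel $q(y+x-x')\one_{x>x'-y}$. Thus $\|\Phi_2(y)\|\le1+16d^2y$. The polynomial $(\Phi_2(y)-\Phi_2(0))/y$ therefore has norm at most $24d^2$ on $[1/(4d^2),1]$. Its maximal norm $m$ on $[0,1]$ satisfies $m\le24d^2+m/2$ by the Markov inequality. So $\|\Phi_2'(0)\|\le48d^2$.
\end{proof}

For $0\le y\le1$ define
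$$P_y(z)=\sum_{k\ge0}q^{(k)}(y)z^{k+1}=z\int_0^\infty e^{-u}q(y+zu)\,du.$$
Then $P_0=p$. With $\lambda=1/z$ we have $\partial_y(e^{-\lambda y}P_y(z))=-e^{-\lambda y}q(y)$, and hence
\begin{equation}\label{split}
p(z)=\int_0^ye^{-\lambda x}q(x)\,dx+e^{-\lambda y}P_y(z).
\end{equation}

\begin{lemma}\label{ends}
Let $p\in\cP_d$ and $y\in\{0,1\}$. Then
\begin{align}
|P_y(z)|&\le C(1+d^2|z|)^2e^{d^2|z|}&&\text{for all }z,\label{e1}\\
|P_y(z)|&\le C\log(2+d^2|z|)\,e^{16d^2|\re z|}&&\text{for }|z|\le1/(8d).\label{e2}
\end{align}
\end{lemma}

\begin{proof}
We use only parts (a) and (b) of Lemma \ref{markov}. These also hold for $q(1-x)$, so it is enough to treat $P_0$.

Bernstein's inequality on ellipses says that $|q(x)|\le\|q\|_\infty e^{dg(x)}$ for $x\in\mathbb C$, where $g\geq0$ and $\cosh g(x)=|x|+|1-x|$. For $x=y+\zeta$ with $y\in[0,1]$, the number $|x|+|1-x|-1$ is at most $2|\zeta|$. It is also at most $|\zeta|^2/(2y(1-y))$, as one sees from $|y+\zeta|\le y+\re\zeta+|\zeta|^2/(2y)$. Since $g^2\le2(\cosh g-1)$,
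\begin{equation}\label{bern}
|q(y+\zeta)|\le16d^2\exp\Big(d\min\Big(2\sqrt{|\zeta|},\frac{|\zeta|}{\sqrt{y(1-y)}}\Big)\Big).
\end{equation}
Now \eqref{e1} follows from $\int_0^\infty e^{-u+2\sqrt{su}}du\le C(1+\sqrt s)e^s$.

For \eqref{e2}, put $\ell=8d^2|z|^2\le1/8$ and average \eqref{split} over $y\in[\ell,2\ell]$. Note that $2\ell|\re\lambda|=16d^2|\re z|$. The first term obeys the required bound by Lemma \ref{markov}(b) and an integration by parts. The second term equals $-\partial_y(e^{-\lambda y}\tilde P_y)$, where
$$\tilde P_y=\sum_{k\geq0}(k+1)q^{(k)}(y)z^{k+2}=z^2\int_0^\infty ue^{-u}q(y+zu)\,du.$$
For $y\in[\ell,2\ell]$, \eqref{bern} gives $|q(y+zu)|\le16d^2e^{u/2}$, so $|\tilde P_y|\le8\ell$. The average of the second term is thus at most $16e^{16d^2|\re z|}$ in modulus.
\end{proof}

The next lemma turns resolvent bounds into bounds that are uniform over $\cP_d$. Its use of a truncated Laplace transform, with different treatment of the two half planes, is borrowed from Newman's Tauberian argument \cite{Ne}. Put
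$$\omega(\lambda)=\frac{e^{\max(\re\lambda,0)}}{1+|\re\lambda|},\qquad
\Lambda(\rho,R)=\{|\lambda|\le\rho\}\cup\{|\lambda|\le R,\ |\lambda|^2\le16R|\re\lambda|\}.$$

\begin{lemma}\label{contour}
Let $R\ge16d$ and $s=d^2/R$. Let $F(\lambda)=\sum_{k\ge1}F_k\lambda^k$ be a random operator-valued function, analytic near $\{|\lambda|\le R\}$. Suppose that $\E\|F(\lambda)\|\le|\lambda|(1+|\lambda|)^2\omega(\lambda)$ on $\Lambda(8d,R)$. Then
$$\E\sup_{p\in\cP_d}\Big\|\sum_kc_kF_k\Big\|\le CR^2(1+s)^2e^s.$$
\end{lemma}

\begin{proof}
The boundary of $\Lambda(8d,R)$ winds once around $0$ and meets the imaginary axis only at $\pm8id$. Let $\mathcal C_-$ and $\mathcal C_+$ be its left and right halves. Cauchy's theorem and \eqref{split} with $y=1$ give
\begin{align*}
2\pi i\sum_kc_kF_k={}&\int_{\mathcal C_-}P_0(1/\lambda)F(\lambda)\frac{d\lambda}\lambda+\int_{\mathcal C_+}e^{-\lambda}P_1(1/\lambda)F(\lambda)\frac{d\lambda}\lambda\\
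&+\int_{-8id}^{8id}\Big(\int_0^1e^{-\lambda x}q(x)\,dx\Big)F(\lambda)\frac{d\lambda}\lambda.
\end{align*}
We bound the scalar factors uniformly in $p$ and then take expectations. By Lemma \ref{markov}(b), the segment contributes at most $Cd^3\log(2+d)\le Cs^2R^2$. The two curves contribute at most
$$\int_{\mathcal C_-\cup\,\mathcal C_+}\ \sup_{p\in\cP_d,\ y\in\{0,1\}}|P_y(1/\lambda)|\ \frac{(1+|\lambda|)^2}{1+|\re\lambda|}\,|d\lambda|.$$
They consist of arcs of three kinds.

On the two arcs with $|\lambda|=R$, the fraction is at most $CR$, and \eqref{e1} gives the required bound. On the four arcs with $|\re(1/\lambda)|=1/(16R)$, the fraction is again at most $CR$, and \eqref{e2} bounds the integral by
$$CRe^s\int_0^R\log(2+sR/t)\,dt\le CR^2(1+s)e^s.$$
On the two arcs with $|\lambda|=8d$ we have $|\re(1/\lambda)|\le1/(16R)$, and \eqref{e2} gives the bound $Ce^sd^3\log(2+d)\le Cs^2R^2e^s$.
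\end{proof}

\section{The resolvent of $X_N$}\label{resolvent}

Dividing $\xi$ by $\mu$ does not change $\Delta_N$. From now on
$$\mu=1,\qquad\tau=\max(1,\sigma^2),\qquad\E|\xi|^r<\infty\ \text{ for some }r\ge4.$$
We identify a matrix $A$ with $W_NAW_N^*$, whose integral kernel is $NA_{ij}$ on the $(i,j)$ square. The symbol $I$ is the identity on $L^2[0,1]$. ``With high probability'' means with probability tending to one.

With high probability $\max_i|\xi_{ii}|\le N^{1/r}$. We condition on this event throughout the proofs of the two theorems. The entries remain independent, and the diagonal ones are identically distributed with mean $1+o(1)$ and bounded second moment.

Write $X=X_N=L+Z$, where $L$ has entries $1/N$ strictly below the diagonal and zeros elsewhere. Call a sequence $R=R_N\ge1$ \textbf{admissible} if either $R\le\frac14\sqrt{N/\tau}$, or $r>4$ and $R=O(N^\beta)$ for some $\beta<1-1/r$. Fix such a sequence and $\eps\in(0,1]$, and put
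$$a=1+(1+\eps)\frac{\tau R^2}{2N},\qquad a'=1+\eps\frac{\tau R^2}{4N}.$$
In this section constants depend only on $\eps$, $r$ and the law of $\xi$. The estimates hold for $N$ beyond a bound that may also depend on the sequence $R$.

Let $M$ be multiplication by $e^{a\lceil Nx\rceil/N}$, and put $\|A\|_a=\|M^{-1}AM\|$. This norm is submultiplicative, and $\|A\|\le e^a\|A\|_a$. If $A$ is a lower triangular matrix, then $\|A\|_a\le\|A\|$. Indeed, $M^{-1}AM$ is the Schur product of $A$ with the positive semidefinite matrix $(e^{-a|i-j|/N})$, whose diagonal entries are one.

For $|\lambda|\le R+1$ put
$$w=\lambda/N,\qquad J_k=(1-w\xi_{kk})^{-1},\qquad u_k=(1+wJ_k)e^{-w}-1.$$
By admissibility, $J_k=1+o(1)$ uniformly. Since $wJ_k=w+w^2\xi_{kk}J_k$,
\begin{equation}\label{u}
\E u_k=(\tfrac12+o(1))w^2,\qquad\E|u_k|^2\le C|w|^4,\qquad\E|1+u_k|^2\le1+(1+o(1))|w|^2.
\end{equation}

Let $G=(I-\lambda Z)^{-1}$. It is the identity on the orthogonal complement of the range of $W_N$. On that range it equals $J+H$, with $J=\operatorname{diag}(J_k)$ and $H$ strictly lower triangular. Let $B=\lambda L(I-\lambda JL)^{-1}$, which is also strictly lower triangular. For $i>j$,
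$$B_{ij}=w\prod_{j<k<i}(1+wJ_k),\qquad
H_{ij}=\sum_{m\ge1}\ \sum_{i=i_0>\dots>i_m=j}J_i\prod_{l=1}^mw(\xi_{i_{l-1}i_l}-1)J_{i_l}.$$
Distinct paths in the last sum are orthogonal. With $n=i-j$ and $\nu=\E|J_1|^2$, this gives $\E|H_{ij}|^2=\nu^2\sigma^2|w|^2(1+\nu\sigma^2|w|^2)^{n-1}$. Using \eqref{u} for $B$, we obtain for $1\le n<N$
\begin{equation}\label{bh}
\begin{aligned}
b(n)&:=e^{-2an/N}\E|B_{ij}|^2\le C|w|^2e^{2n(\re\lambda-a')/N},\\
h(n)&:=e^{-2an/N}\E|H_{ij}|^2\le C|w|^2e^{-2na'/N}.
\end{aligned}
\end{equation}
We set $b(n)=h(n)=0$ for other $n$.

\begin{lemma}\label{good}
With high probability the following event $\Omega=\Omega(R,\eps)$ holds:
$$\|Z\|\le2\sqrt{\tau/N},\qquad\sup_{|\lambda|\le R}\|G\|_a\le Ce^{\eps R^2/N}.$$
\end{lemma}

\begin{proof}
The first bound follows from \eqref{norm}. If $R\le\frac14\sqrt{N/\tau}$, it implies the second by a Neumann series.

Suppose that $R\ge\sqrt N\log N$. By \eqref{bh}, $\E\|H\|_a^2\le N\sum_nh(n)\le CN$ for $|\lambda|=R+1$. Cauchy's formula gives $\E\sup_{|\lambda|\le R}\|G\|_a\le CR\sqrt N=o(e^{\eps R^2/N})$, which suffices.

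There remains the case $r>4$ and $R\le\sqrt N\log N$. We use the following consequence of the sharp matrix concentration theorem in \cite[Section 2.3]{BvH}. Let $S$ be an $n\times n$ self-adjoint matrix, $n\geq3$, which is a deterministic matrix plus independent centered self-adjoint summands of norm at most $\rho\le1$. Suppose that $\|\E(S-\E S)^2\|\le1$ and that the covariance matrix of the entries of $S$ has norm at most $\rho^2$. Then for $t\ge\log n$, with probability at least $1-2ne^{-t}$, the spectrum of $S$ lies within $C\rho^{1/3}t$ of the spectrum of $S_{\rm free}$. Here the real and imaginary parts of the entries of $S_{\rm free}$ form a semicircular family with the same means and covariances as those of $S$.

Form $\tilde Z$ from $Z$ by deleting the diagonal, truncating the variables $\xi_{ij}-1$ at modulus $N^{2/r}$, and centering. With high probability no entry is truncated, and then $R\|Z-\tilde Z\|\le CR(N^{1/r-1}+N^{-3/2})=o(1)$. Fix $|\lambda|\le R$ and let $y_{ij}$ be the entries of $\lambda M^{-1}\tilde ZM$. The row and column sums of $(\E|y_{ij}|^2)$ are at most
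$$\frac{\sigma^2R^2}{2aN}\le\theta^2:=\frac1{1+\eps}.$$
Take for $S$ the self-adjoint dilation of the matrix $1-(y_{ij})$.

To bound its free model we use the familiar splitting into creation and annihilation parts, as in \cite{HP}. Let $\ell(\cdot)$ denote creation operators on the full Fock space over $L^2(\mathbb P)$. Then $S_{\rm free}$ is the dilation of $1-A_+-A_-$, where $A_+=(\ell(y_{ij}))$ and $A_-=(\ell(\overline{y_{ij}})^*)$. By independence $A_-A_+=0$, while $A_+^*A_+$ and $A_-A_-^*$ are diagonal with the column and row sums above as entries. Hence $1-A_+-A_-=(1-A_-)(1-A_+)$ has an inverse of norm at most $(1-\theta)^{-2}$.

Apply the quoted theorem with $\rho=CN^{2/r-1/2}\log N$ and $t=10\log N$, and take a union bound over the Gaussian integers $\lambda$ in the disc. With high probability, the least singular value of $M^{-1}(I-\lambda Z)M$ is at least $(1-\theta)^2-o(1)$ at all these points. It is Lipschitz in $\lambda$ with constant $\|Z\|=o(1)$, so the bound extends to the disc.
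\end{proof}

Let $K=V(I-\lambda V)^{-1}$, which has integral kernel $e^{\lambda(x-y)}\one_{x>y}$. Define
$$F(\lambda)=(I-\lambda X)^{-1}-(I-\lambda V)^{-1}-\lambda Z-\lambda^2(ZK+KZ).$$
This function vanishes at $0$. It is analytic near $\{|\lambda|\le R\}$, because the nonzero eigenvalues of $X$ are among the $\xi_{ii}/N$.

\begin{lemma}\label{expand}
There is a constant $\delta\in(0,1/2]$ such that, for $\lambda\in\Lambda(\delta R,R)$,
$$\E\,\one_\Omega\|F(\lambda)\|\le\frac CN\,e^{(1/2+3\eps)\tau R^2/N}\,|\lambda|(1+|\lambda|)^2\omega(\lambda).$$
\end{lemma}

\begin{proof}
Put $\Theta=|\lambda|(1+|\lambda|)^2\omega(\lambda)/N$. Expand the resolvent of $X$ in powers of $L$, and write $G=J+H$ between consecutive factors $L$. This gives
$$(I-\lambda X)^{-1}=G+GYG,\qquad Y=\sum_{m\ge0}(BH)^mB,$$
where the sum is finite. With $G_1=G-I=\lambda ZG$ and $G_2=G-I-\lambda Z=\lambda^2Z^2G$,
$$F=G_2+\lambda(G_1KG_1+G_2K+KG_2)+G(Y-\lambda K)G.$$
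We have $\|K\|_a\le\int_0^1e^{t\re\lambda}dt\le2\omega(\lambda)$ and $(1+|\lambda|)\omega(\lambda)\geq1$. So on $\Omega$,
$$\|F\|\le Ce^{a+2\eps R^2/N}\big(\Theta+\|Y-B\|_a+\|B-\lambda K\|_a\big).$$
It is enough to show that the last two norms have expectation at most $C\Theta$.

An entry of $Y-B$ is a sum of products $B_{ii_1}H_{i_1j_1}B_{j_1i_2}\cdots B_{j_mj}$ over strictly decreasing indices. The factors in one product are independent, since they involve disjoint sets of entries. Different products are orthogonal. Indeed, given the diagonal, each is a combination of square-free monomials in the centered off-diagonal entries, and the edges of such a monomial form vertex-disjoint paths whose ends are the pairs $(i_l,j_l)$. Therefore, with $*$ denoting convolution on $\mathbb Z$,
\begin{equation}\label{hs}
\E\|Y-B\|_a^2\le\sum_{i>j}\sum_{m\ge1}\big((b*h)^{*m}*b\big)(i-j).
\end{equation}
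Put
$$\alpha_0=\frac{|\lambda|^2}{Na'},\qquad\alpha_1=\frac{|\lambda|^2}{N(a'+|\re\lambda|)}.$$
Always $\alpha_1\le\alpha_0\le4|\lambda|^2/(\eps R^2)$. If $|\lambda|^2\le16R|\re\lambda|$, then also $\alpha_1\le16R/N=o(1)$. By the choice of $\delta$ we can thus make $\alpha_0\alpha_1$ smaller than any given constant on $\Lambda(\delta R,R)$.

If $\re\lambda\le0$, then $\|b\|_1\le C\alpha_1$ and $\|h\|_1\le C\alpha_0$. Summing a geometric series bounds \eqref{hs} by $CN\alpha_0\alpha_1^2\le C\Theta^2$. If $\re\lambda>0$, multiply $b(n)$ and $h(n)$ by $e^{-2n\re w}$. The new sequences have $\ell^1$ norms at most $C\alpha_0$ and $C\alpha_1$, and the first is bounded by $C|w|^2$. So \eqref{hs} is at most
$$C|w|^2\alpha_0\alpha_1\sum_{i>j}e^{2(i-j)\re w}\le C|\lambda|^2\alpha_0\alpha_1\omega(\lambda)^2\le C\Theta^2.$$

We turn to $B-\lambda K$. Its part on the diagonal squares is block diagonal and has norm at most $C|\lambda|/N\le C\Theta$. Let $(x,y)$ lie in the square $(i,j)$ with $i>j$. Put $t=x-y$ and $n=i-j-1$, so that $n\le Nt\le n+2$. There the integral kernel of $B$ is $\lambda e^{nw}\Pi$, with $\Pi=\prod_{j<k<i}(1+u_k)$, and that of $\lambda K$ is $\lambda e^{nw}(1+O(|w|))$. Telescoping the product and using \eqref{u} gives $(\E|\Pi-1|^2)^{1/2}\le Cn|w|^2e^{an/N}$. After conjugation by $M$, the difference of the kernels thus has root mean square at most $C|\lambda|^2N^{-1}(1+|\lambda|t)e^{t\re\lambda}$. The expected squared Hilbert--Schmidt norm of this part is at most
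\[
\frac{C|\lambda|^4}{N^2}\int_0^1(1-t)(1+|\lambda|t)^2e^{2t\re\lambda}\,dt\le C\Theta^2.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor}
Let $1\le d\le\delta R/8$ and $s=d^2/R$. Then
\begin{align}
&\E\,\one_\Omega\sup_{p\in\cP_d}\|p(X)-p(V)-q(0)Z-ZV_{q'}-V_{q'}Z\|\notag\\
&\hspace{4.2cm}\le C\frac{R^2}N(1+s)^2e^{s+(1/2+3\eps)\tau R^2/N},\label{c1}\\
&\E\,\one_\Omega(1+\Delta_N(d))\le C(1+s)^2e^{s+(1/2+4\eps)\tau R^2/N},\label{c2}\\
&\E\,\one_\Omega\|X^j\|\le Ce^R(\delta R)^{-j}\qquad(j\geq1).\label{c3}
\end{align}
\end{corollary}

\begin{proof}
The operator in \eqref{c1} is $\sum c_kF_k$, so Lemmas \ref{contour} and \ref{expand} apply. By Lemma \ref{markov}, the three terms containing $Z$ have norm at most $Cd^2/\sqrt N=CsR/\sqrt N$ on $\Omega$. This gives \eqref{c2}. For $|\lambda|=\delta R$, Lemma \ref{expand} and $R=o(N)$ give
$$\E\,\one_\Omega\|(I-\lambda X)^{-1}\|\le CR^3e^{R/2+4\tau R^2/N}\le Ce^R.$$
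Cauchy's formula now gives \eqref{c3}.
\end{proof}

\section{Convergence below the threshold}\label{below}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
Let $d=O(N^{1/4})$. Apply Corollary \ref{cor} with $\eps=1$ and $R=\min(8d^2/\delta,\frac14\sqrt{N/\tau})$. Both $s$ and $R^2/N$ are bounded, so the right side of \eqref{c1} is $O(d^4/N)$. By Lemma \ref{markov}, $\Delta_N(d)=O_{\mathbb P}(d^2/\sqrt N)$.

For the lower bound, let $p$ be the Taylor polynomial of degree $d$ of $(1-e^{-tz})/3$, where $t=d^2/16$. Since $\re\langle Vf,f\rangle=\frac12|\int_0^1f|^2\ge0$, we have $\|e^{-tV}\|\le1$. Also $\|V^k\|\le1/k!$ and
$$\sum_{k>d}\frac{t^k}{k!^2}\le\sum_{k>d}\Big(\frac{e^2}{16}\Big)^k\le1.$$
Hence $p\in\cP_d$, and its kernel has $q(0)=d^2/48$.

We test $p(X)-p(V)$ on $e_1$. By the law of large numbers, $\|Ze_1\|\ge\sigma/(2\sqrt N)$ with high probability. For every $i$,
$$\|V_{q'}e_i\|\le\|q'\|_\infty/\sqrt N\le32d^4/\sqrt N.$$
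Thus $\|ZV_{q'}e_1\|\le Cd^4/N$ on $\Omega$. The entries $Z_{i1}$ are orthogonal, so
$$\E\|V_{q'}Ze_1\|^2=\sum_i\E|Z_{i1}|^2\|V_{q'}e_i\|^2\le Cd^8/N^2.$$
Combine these bounds with \eqref{c1}. For $0<\alpha\le1$ and $d\le\alpha N^{1/4}$ we get
\begin{equation}\label{low}
\mathbb P\Big(\Delta_N(d)<\frac{\sigma d^2}{200\sqrt N}\Big)\le C\alpha^2+o(1),
\end{equation}
where $C$ does not depend on $\alpha$.

Now let $d$ be any sequence. Since $\Delta_N$ is nondecreasing, we may apply \eqref{low} to $\min(d,\lfloor\alpha N^{1/4}\rfloor)$ with $\alpha$ small. If $d=O(N^{1/4})$, this shows that $d^2/(\sqrt N\Delta_N(d))$ is bounded in probability. If $d\neq o(N^{1/4})$, it shows that $\Delta_N(d)$ does not tend to zero in probability.
\end{proof}

\section{Asymptotic growth of $\Delta_N(d)$}\label{above}

For the lower bound in Theorem \ref{thm2}, we show that a resolvent of $X$ is large and then cut it into polynomials that are small at $V$.

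\begin{lemma}\label{reslow}
Let $R$ be admissible with $R/\sqrt N\to\infty$. Then
\begin{align}
\log\|(I+RX)^{-1}\|&\ge\big(\tfrac12\sigma^2-o_{\mathbb P}(1)\big)R^2/N,\label{left}\\
\log\|(I-RX)^{-1}\|&\ge R+\big(\tfrac12-o_{\mathbb P}(1)\big)R^2/N.\label{right}
\end{align}
\end{lemma}

\begin{proof}
Put $v=R/N$, so that $Nv^2\to\infty$ and $Nv^r\to0$. Let $\lambda=\pm R$. Given $n$, define $f\in\mathbb C^N$ by $f_1=\dots=f_n=1$ and $f_i=wJ_i(S_{i-1}+U_i)$ for $i>n$, where
$$S_i=\sum_{k\le i}f_k,\qquad Q_i=\sum_{k\le i}|f_k|^2,\qquad U_i=\sum_{k<i}(\xi_{ik}-1)f_k.$$
Then $(I-\lambda X)f$ is supported on the first $n$ coordinates. Given the diagonal and the earlier rows, $\zeta_i=U_i/\sqrt{Q_{i-1}}$ has mean zero and variance $\sigma^2$. Its conditional $r$th moment is bounded, by the Marcinkiewicz--Zygmund inequality.

For \eqref{left} take $\lambda=-R$ and $n=1$. Then $\|(I+RX)f\|=1+o(1)$. With $z_i=S_{i-1}/\sqrt{Q_{i-1}}$ and a large fixed $A$,
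$$\log Q_N=\sum_{i>1}\log(1+v^2|J_i|^2|z_i+\zeta_i|^2)\ge(1-o(1))v^2\sum_{i>1}\min(|z_i+\zeta_i|^2,A).$$
Each minimum has conditional mean at least $\sigma^2-CA^{-1/2}$. For $|z_i|\le A^{1/8}$ this follows from $\min(x,A)\ge x-x^2/A$. For $|z_i|>A^{1/8}$, Chebyshev's inequality shows that the mean is at least $A^{1/4}/8$. The law of large numbers for bounded martingale differences now gives \eqref{left}, since $A$ is arbitrary.

For \eqref{right} take $\lambda=R$ and $n=\lceil1/v\rceil=o(N)$. Then $\E\|(I-RX)f\|^2\le Cn$. Let $\rho_i=Q_i/|S_i|^2$, so that $\rho_n\le v$. We claim that with high probability $\rho_i\le\sqrt v$ for all $i\ge n$. For $i>n$ put
$$y_i=\frac{vJ_iU_i}{(1+vJ_i)S_{i-1}}\quad\text{if }\rho_{i-1}\le\sqrt v,$$
and $y_i=0$ otherwise. These are martingale differences with $|y_i|\le2v^{5/4}|\zeta_i|$. Put also
$$t_i=e^{-v/2}(1+3v^2|\zeta_i|^2)\,|1+y_i|^{-2}\quad\text{if }v|\zeta_i|\le1,$$
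and $t_i=0$ otherwise. Suppose that $\rho_{i-1}\le\sqrt v$ and $v|\zeta_i|\le1$. For large $N$ we then have
$$\frac{S_i}{S_{i-1}}=(1+vJ_i)(1+y_i),\qquad\frac{Q_i}{|S_{i-1}|^2}\le\rho_{i-1}+2.2v^2(1+\rho_{i-1}|\zeta_i|^2),$$
and $|1+vJ_i|^2\ge1+1.9v$. It follows that $\rho_i\le t_i\max(\rho_{i-1},2v)$.

For each fixed positive integer $m$, the inequality
$$t_i^m\le e^{-mv/2}(1-2m\re y_i+C_mv^2|\zeta_i|^2)$$
holds in all cases. So $t_i^m$ has conditional mean at most one for large $N$. The probability that some product $t_{j+1}\cdots t_i$ exceeds $1/(2\sqrt v)$ is therefore at most $N^22^mv^{m/2}$, which tends to zero if $m$ is large. Also $\mathbb P(\max_iv|\zeta_i|>1)\le CNv^r\to0$. Outside these two events, induction gives
$$\rho_i\le2v\max_{n\le j\le i}t_{j+1}\cdots t_i\le\sqrt v,$$
where an empty product is one. This proves the claim.

On the same event, for $j\ge n$,
$$\log|S_N/S_j|=\sum_{i>j}\big(v+\log|1+u_i|+\log|1+y_i|\big).$$
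Let $l=N-j\to\infty$. Use $\log|1+y|=\re y+O(|y|^2)$, the bound $\E|y_i|^2\le Cv^{5/2}$, and \eqref{u}. The sum equals
$$lv+\big(\tfrac12+o_{\mathbb P}(1)\big)lv^2+O_{\mathbb P}\big(\sqrt{lv^{5/2}}+lv^{5/2}\big).$$
With $j=n$ we get $\log(|S_N|/n)=R+(\frac12+o_{\mathbb P}(1))R^2/N$. With $j=N-n$ we get $|S_N/S_{N-n}|\to e$ in probability. So with high probability
$$\sqrt n\,\|f\|\ge|S_N-S_{N-n}|\ge|S_N|/2.$$
Since $\|(I-RX)f\|=O_{\mathbb P}(\sqrt n)$, this proves \eqref{right}.
\end{proof}

\begin{lemma}\label{pieces}
Let $R\ge1$ and $\ell=\lceil\sqrt R\rceil$. Put $n_k=(k+1)\ell$, $m_k=\max(k-1,0)\ell$ and $\psi(m)=\int_0^m\arsinh(2t/R)\,dt$. There are polynomials $q_k$ of degree less than $n_k$ with
$$\|q_k\|_{L^1[0,1]}\le C(k+1)e^{-\psi(m_k)},\qquad Re^{-Rx}=\sum_{k\ge0}q_k(x)\ \text{ in }C^\infty[0,1],$$
where $C$ is absolute.
\end{lemma}

\begin{proof}
The function $g(\theta)=R\sin\theta\,e^{-R\sin^2(\theta/2)}$ is odd, entire and $2\pi$-periodic. For real $\theta$ and $\eta\ge0$,
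$$|g(\theta-i\eta)|\le R(|\sin\theta|+\sinh\eta)\,e^{-R\sin^2(\theta/2)}e^{R(\cosh\eta-1)/2}.$$
Using normalized measure on the circle, we get
$$\|g(\cdot-i\eta)\|_1\le C(1+\sqrt R\sinh\eta)e^{R(\cosh\eta-1)/2}.$$

For $k\in\mathbb Z$ let $\Phi_k$ be the modulated Fej\'er kernel whose $j$th Fourier coefficient is $\max(1-|j-k\ell|/\ell,0)$. These coefficients sum to one over $k$, and $\|\Phi_k\|_1=1$. For $k\ge1$ all frequencies of $\Phi_k$ exceed $m_k$. The integral means of an analytic polynomial increase with the radius, so $\|\Phi_k(\cdot+i\eta)\|_1\le e^{-m_k\eta}$. Write $g*\Phi_k=g(\cdot-i\eta)*\Phi_k(\cdot+i\eta)$ and choose $\sinh\eta=2m_k/R$. Then $m_k\eta-R(\cosh\eta-1)/2=\psi(m_k)$, and hence
$$\|g*\Phi_k\|_1\le C(k+1)e^{-\psi(m_k)}.$$
This bound is immediate for $k=0$, and by reflection it holds for $g*\Phi_{-k}$.

The functions $g*\Phi_0$ and $g*(\Phi_k+\Phi_{-k})$, $k\geq1$, are odd trigonometric polynomials of degree less than $n_0$ and $n_k$, and their sum is $g$. Write them as $\sin\theta\,q_k(\sin^2(\theta/2))$. The substitution $x=\sin^2(\theta/2)$ gives the stated bound and convergence in $L^1$. The bound decays faster than any power of $k$, so Lemma \ref{markov}(a) and the Markov inequality give convergence of all derivatives.
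\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
Put $\kappa=(\tau d^4/N)^{1/3}$ and $R=(Nd^2/\tau)^{1/3}$. Then
$$d^2/R=\tau R^2/N=\kappa\to\infty,\qquad d=o(R).$$
Every fixed multiple of $R$ is admissible, because $(1+2\gamma)/3<1-1/r$.

\emph{Upper bound.} Since $\eps$ is arbitrary, \eqref{c2} gives $\log(1+\Delta_N(d))\le(\frac32+o_{\mathbb P}(1))\kappa$. This applies equally to $\lceil xd\rceil$ for each fixed $x>0$. By monotonicity of $\Delta_N$,
\begin{equation}\label{upper}
\log(1+\Delta_N(xd))\le\big(\tfrac32x^{4/3}+o_{\mathbb P}(1)\big)\kappa
\end{equation}
uniformly for $1/d\le x\le D$, for any fixed $D$.

\emph{Lower bound.} If $\sigma\ge1$, let $\phi(z)=Rz/(1+Rz)$, and let $p_k$ be the polynomial with kernel $q_k(x)$ from Lemma \ref{pieces}. If $\sigma<1$, let $\phi(z)=e^{-R}Rz/(1-Rz)$, and let $p_k$ have kernel $q_k(1-x)$. In both cases $\phi=\sum_kp_k$ coefficient by coefficient, and
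\begin{equation}\label{pk}
\deg p_k\le n_k,\qquad\|p_k(V)\|\le C(k+1)e^{-\psi(m_k)}.
\end{equation}
In both cases Lemma \ref{reslow} gives
\begin{equation}\label{phi}
\log\|\phi(X)\|\ge\big(\tfrac12-o_{\mathbb P}(1)\big)\kappa.
\end{equation}
We show that only the terms with $n_k\sim d$ can account for \eqref{phi}. The reasoning is that of the lower bound in the G\"artner--Ellis theorem. Note that $\ell=o(d)$. We use Corollary \ref{cor} with $\eps=1$ and with $R'=AR$ in place of $R$, where $A$ is a large constant. Let $\Omega'=\Omega(R',1)$.

First consider $n_k>\delta R'/8$, and write $n=n_k$ and $m=m_k\ge n/2$. By \eqref{bern} and Cauchy's estimate, the coefficients of any $p\in\cP_n$ satisfy $|c_j|\le16n^2e^{2n}(j-1)!\le C^nn^j$. By \eqref{c3} and $R'<8n/\delta$,
$$\E\,\one_{\Omega'}\sum_j|c_j|\,\|X^j\|\le(C_1n/R')^n,$$
where $C_1$ does not depend on $A$. Since $\arsinh t\ge\log(2t)$,
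$$e^{-\psi(m)}\le(R/m)^m=(R/m)^n(m/R)^{2\ell}\le(2eR/n)^n.$$
By \eqref{pk}, the corresponding expectation for $p_k$ is at most $C(k+1)(2eC_1/A)^{n_k}$. Fix $A\ge4eC_1$ with $\arsinh(2A)\ge16$. Then these terms contribute $o_{\mathbb P}(1)$ to $\sum_k\|p_k(X)\|$. The double series in $k$ and $j$ converges absolutely almost surely on $\Omega'$, so there $\phi(X)=\sum_kp_k(X)$.

Next let $D=(12A^3)^{1/2}$ and consider $Dd<n_k\le\delta R'/8$. Put $s_k=n_k^2/R'$. By concavity of $\arsinh$,
$$\psi(m_k)\ge\frac{m_k}2\arsinh\frac{2m_k}R\ge\frac{m_k^2}{2R'}\arsinh(2A)\ge2s_k.$$
So \eqref{c2} and \eqref{pk} give
$$\E\,\one_{\Omega'}\|p_k(X)\|\le C(k+1)(1+s_k)^2e^{5A^2\kappa-s_k}.$$
Here $s_k\ge12A^2\kappa$ and $s_k\ge(k+1)^2/A$. The sum of these expectations is $O(e^{-A^2\kappa})$, so these terms also contribute $o_{\mathbb P}(1)$.

The remaining terms have $x_k:=n_k/d\le D$. For them $k+1\le D\sqrt\kappa$, and $\psi(m_k)=(x_k^2+o(1))\kappa$ uniformly. By \eqref{pk} and \eqref{phi}, one of them, with a possibly random index $k$, satisfies
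$$\log(1+\Delta_N(x_kd))\ge\big(\tfrac12+x_k^2-o_{\mathbb P}(1)\big)\kappa.$$
Now $\frac12+x^2\ge\frac32x^{4/3}$ for $x\geq0$, with equality only at $x=1$. So \eqref{upper} forces $x_k\to1$ in probability. For every fixed $\eta>0$ it follows that
$$\log(1+\Delta_N((1+\eta)d))\ge\big(\tfrac32-o_{\mathbb P}(1)\big)\kappa.$$
Apply this with $\lfloor d/(1+\eta)\rfloor$ in place of $d$, and let $\eta\to0$. Together with \eqref{upper}, this gives $\kappa^{-1}\log\Delta_N(d)\to\frac32$ in probability.
\end{proof}

\subsection{Remarks on the growth rate}\label{remarks}

\begin{enumerate}
\item The supremum of $\|p(X_N)\|/\|p(\mu V)\|$ over the same polynomials differs from $\Delta_N(d)$ by at most one. So Theorem \ref{thm2} holds for this ratio as well, and no other choice of isometry in place of $W_N$ can reduce the rate.

\item The exponent $1-\frac3{2r}$ cannot be increased. Let $1-\frac3{2r}<\gamma<1$ and $d=\lfloor N^\gamma\rfloor$. Choose $\beta$ and $r'$ with
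$$\tfrac23(1-\gamma)<\beta<\min(1/r,1-\gamma),\qquad r<r'<1/\beta.$$
Let $\xi$ be real, bounded above and of mean one, with $\mathbb P(\xi<-t)=t^{-r'}$ for large $t$. Then $\E|\xi|^r<\infty$. With high probability some $\xi_{ii}$ lies in $[-2N^\beta,-N^\beta]$, so $X_N$ has an eigenvalue $-z$ with $z\asymp N^{\beta-1}$ and $dz\to0$.

Let $p$ have as its kernel the Chebyshev polynomial $q(x)=T_{d-1}(1-2x)$. Then $p\in\cP_d$. The function $q(-t)=\cosh(2(d-1)\arsinh\sqrt t)$ increases for $t\geq0$, and it is at least $\frac12e^{d\sqrt t}$ for $t\le1$ and large $d$. Keeping only $u\ge d^2z/4$ in the integral,
$$\|p(X_N)\|\ge|p(-z)|=z\int_0^\infty e^{-u}q(-zu)\,du\ge\frac z2e^{d^2z/4}.$$
Since $2\gamma+\beta-1>(4\gamma-1)/3$, the ratio in Theorem \ref{thm2} tends to infinity in probability. We do not treat the endpoint $\gamma=1-\frac3{2r}$.
\end{enumerate}

\end{document}
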